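# A Second-Moment Theorem for Reduction Trees under Round-to-Nearest

Claude

*Autonomous unpublished manuscript*

## Abstract

Sao et al. derived a recurrence for the mean-square error (MSE) of a floating-point reduction tree. It requires conditionally unbiased rounding, which excludes round-to-nearest, and its local term depends on computed values. We prove a recurrence for deterministic binary round-to-nearest-even whose local term is an explicit function of the exact partial sums.

We assume an unbounded exponent range and regular random inputs. These may be i.i.d. with a density of bounded variation and an exponential moment, or Gaussian with a common mean and a well-conditioned covariance. Let $u$ be the unit roundoff, and let $\theta$ be the error scale predicted by the common-ancestor kernel divided by the spread of one input. On every tree with $\theta\le 1/6$, our formula gives the MSE with relative error $O(\theta\log^{10}(1/u))$. The implied constant does not depend on the size or shape of the tree. An analogous formula holds for stochastic rounding.

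When this relative error tends to zero, the kernel gives the correct order of the MSE. A sequential example shows that the range of $\theta$ is sharp up to the logarithmic factor. Within that range, no constant local coefficient gives the correct MSE. For i.i.d. inputs with nonzero mean, and totals away from powers of two, the pairwise MSE is asymptotic to $(\sqrt2-1)/2$ times the squared spacing at the expected total. For some totals, an unbalanced tree is more accurate.

## 1. Introduction

A reduction tree $T$ fixes the order in which inputs $p_1,\ldots,p_k$ are added. Each node $v$ has an exact partial sum $q_v$, a computed value $\widehat q_v$, and a local rounding error $\xi_v$. The total error is $e_T=\sum_v\xi_v$, so its mean square is the sum of all entries of the matrix $(\mathbb E\,\xi_v\xi_w)$.

Sao, Miniskar, Valero-Lara, Teranishi, and Seal [1, Theorem 2.2] evaluate this sum when each local error has conditional mean zero and disjoint subtrees are rounded independently. The off-diagonal entries then vanish. The accumulated second moments satisfy
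$$
V_v=V_{v_1}+V_{v_2}+\mathbb E\,\xi_v^2 ,
$$
where $v_1,v_2$ are the children of $v$.

Two further steps turn this identity into a prediction. The local variance at an operand $x$ is replaced by $\nu u^2x^2$, and the result is applied to round-to-nearest with a fitted $\nu$. The predicted MSE is $\nu u^2\langle K_T,M\rangle$. Here $(K_T)_{ij}$ counts the internal nodes above both leaves $i$ and $j$, and $M=\mathbb E[pp^\top]$. In [1], both steps rest on experiments.

We replace them by a theorem, at the price of a regularity assumption on the inputs and a remainder term. Round-to-nearest supplies no randomness, so all cancellation must come from the data. The usual uniform model of quantization error does not apply, because the sum of two floating-point numbers is often representable or exactly halfway between two representable numbers. Our analysis has three layers.

*Layer 1 (cross terms).* We expand each local error in signed binary digits. Away from exponent boundaries, one digit can be reversed by moving one input, with no effect on any other local error. Reversing two digits at once controls the quadratically many cross terms (Proposition 3.4).

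*Layer 2 (local terms).* Ties-to-even favors even results, and this changes the frequency of later ties. A state with two components, a grid and a parity bias, records the effect. It yields a local cost $\psi_v$ determined by the exponents of the exact partial sums (Proposition 3.9).

*Layer 3 (range).* Both estimates are uniform in the tree. Up to logarithms, they remain effective until the predicted error reaches the spread of a single input. At that point bias can dominate (Proposition 4.3).

### 1.1 Prediction Workflow

Consider i.i.d. inputs with mean $\mu$, variance $\tau^2$, a density of bounded variation, and an exponential moment. Let $\Lambda_1$ be the sum of the leaf counts of the internal nodes, and $\Lambda_2$ the sum of their squares. Put
$$
S^2=k(\tau^2+\mu^2)+\tau^2\Lambda_1+\mu^2\Lambda_2,\qquad \theta=uS/\tau .
$$
For $\theta\le1/6$, Theorem 2.2 and Corollary 4.1 give
$$
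\mathbb E\,e_T^2=\Bigl(1+O\bigl(\theta\log^{10}(1/u)\bigr)\Bigr)\sum_v\mathbb E\,\psi_v. \tag{1}
$$
The implied constant depends only on the law of $(p_1-\mu)/\tau$. Evaluating (1) involves no calibration.

| Step | Quantity |
|---|---|
| 1 | Compute $\theta$ from the tree and the input statistics. |
| 2 | Find the floating-point spacing at each exact partial sum. |
| 3 | Propagate the states of Definition 2.1 from the leaves to the root. |
| 4 | Add the costs $\psi_v$ and average over the inputs. |

Section 2 states the recurrence and reduces it to a theorem about bounded grids. Section 3 proves that theorem. Section 4 derives the consequences for tree design, and Section 5 discusses earlier work.

## 2. Second-Moment Recurrence

Let $T$ be a full binary tree with $k\ge2$ leaves. Write $z\preceq v$ when $z$ lies in the subtree rooted at $v$. Let $\mathcal L(v)$ be the leaf set of that subtree, $n_v=|\mathcal L(v)|$, and $q_v=\sum_{i\in\mathcal L(v)}p_i$. Sums over nodes include the leaves.

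A number is *dyadic* if it is an integer power of two. For dyadic $h$, let $R_h$ round to the nearest multiple of $h$, with ties going to the even multiple. Then
$$
R_h(x+t)=R_h(x)+t\qquad(t\in2h\mathbb Z). \tag{2}
$$
In precision $\lambda$, the unit roundoff is $u=2^{-\lambda}$. The spacing at $x\ne0$ is $\operatorname{ulp}(x)=2u\,2^{\lfloor\log_2|x|\rfloor}$, and $\operatorname{ulp}(0)=0$. Thus $u|x|\le\operatorname{ulp}(x)\le2u|x|$.

*Round-to-nearest* maps $x\neq0$ to $R_{\operatorname{ulp}(x)}(x)$. *Stochastic rounding* replaces $R_h$ at node $v$ by $x\mapsto h\lfloor x/h+\omega_v\rfloor$, where the draws $\omega_v$ are uniform on $[0,1)$ and independent of each other and of $p$. Both modes fix zero.

The operand is $x_i=p_i$ at a leaf and $x_v=\widehat q_{v_1}+\widehat q_{v_2}$ at an internal node. Rounding $x_v$ gives $\widehat q_v$. We set $\xi_v=\widehat q_v-x_v$ and $e_v=\widehat q_v-q_v=\sum_{z\preceq v}\xi_z$.

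### 2.1 An Explicit Recurrence

A state $(g,b)$ describes a number that is uniformly distributed on the multiples of $g$, apart from an extra weight $b$ on the even multiples. Lemma 3.5 makes this interpretation precise.

**Definition 2.1 (States and local costs).** Suppose that each node has a dyadic spacing $h_v^*$. The incoming state of a leaf is $(0,0)$. If the children of an internal node have outgoing states $(g,b)$ and $(g',b')$ with $g\le g'$, its incoming state is $(g,b)$ when $g<g'$ and $(g,bb')$ when $g=g'$.

For round-to-nearest, the incoming state $(g,b)$ and the spacing $h=h_v^*$ determine the outgoing state and the cost as follows.

| Case | Outgoing state | Cost $\psi_v$ |
|---|---|---|
| $g\ge h$ | $(g,\,b)$ | $0$ |
| $g=h/2$ | $(h,\,(1-b)/2)$ | $(1-b)h^2/8$ |
| $g\le h/4$ | $(h,\,(1+b)g/h)$ | $\{h^2+2(1+3b)g^2\}/12$ |

For stochastic rounding, the outgoing state is $(\max(g,h),0)$ and $\psi_v=\max(h^2-g^2,0)/6$.

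By induction, $0\le b\le1/2$. In both modes the outgoing grid is $\max(g,h)$, and
$$
\psi_v\le h^2/6,\qquad \psi_v\ge h^2/16\quad\text{if }g<h. \tag{3}
$$
In floating-point arithmetic we take $h_v^*=\operatorname{ulp}(q_v)$ and write $\Psi=\sum_v\mathbb E\,\psi_v$.

Let $\mathbf e_i$ be the $i$th coordinate vector, and let $\Delta_i^\delta f(p)=f(p+\delta\mathbf e_i)-f(p)$.

**Assumption 1 (Regular inputs).** There are $\mu\in\mathbb R$, $\tau>0$, and $\kappa\ge1$ such that the following hold with $\gamma=\kappa/\tau$ and $s_v^2=\tau^2n_v+\mu^2n_v^2$.

- (i) The vector $p$ has a density $f$. The conditional density of each input given the others is at most $\gamma$. For $i\ne j$ and $\delta,\delta'>0$,
$$
\|\Delta_i^\delta f\|_1\le\gamma\delta,\qquad \|\Delta_i^\delta\Delta_j^{\delta'}f\|_1\le\gamma^2\delta\delta'.
$$
- (ii) For every node and every $t>0$, $\mathbb P(|q_v|>ts_v)\le2e^{-t/\kappa}$.

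Two families satisfy the assumption with $\kappa$ independent of the tree.

The first consists of i.i.d. inputs with mean $\mu$, variance $\tau^2$, a density of bounded variation, and $\mathbb E\,e^{a|p_1|}<\infty$ for some $a>0$. Part (i) holds once $\gamma$ exceeds the total variation of the density, and part (ii) is a Chernoff bound. Here $\mathbb E\,q_v^2=s_v^2$.

The second consists of Gaussian vectors with common mean $\mu$ and covariance eigenvalues in $[\tau^2/c,\,c\tau^2]$. This includes stationary Gaussian AR(1) sequences. If $\Omega$ is the inverse covariance, the conditional variances are $1/\Omega_{ii}$, and
$$
\|\partial_if\|_1\le\Omega_{ii}^{1/2},\qquad \|\partial_i\partial_jf\|_1\le(\Omega_{ii}\Omega_{jj})^{1/2}+|\Omega_{ij}|.
$$
Here $\kappa$ depends only on $c$, and $s_v^2/c\le\mathbb E\,q_v^2\le cs_v^2$.

As in Section 1.1, let $S^2=\sum_vs_v^2$ and $\theta=uS/\tau$.

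**Theorem 2.2 (Explicit second-moment recurrence).** *Suppose that Assumption 1 holds and $\theta\le1/6$. Under round-to-nearest or stochastic rounding,*
$$
\sum_{v,w}\bigl|\mathbb E\,\xi_v\xi_w-\mathbf 1_{v=w}\,\mathbb E\,\psi_v\bigr|\;\le\;C_\kappa\,\lambda^{10}\theta\,u^2S^2, \tag{4}
$$
*where $C_\kappa$ depends only on $\kappa$. In particular, $V_v=\mathbb E\,e_v^2$ satisfies*
$$
V_v=V_{v_1}+V_{v_2}+\mathbb E\,\psi_v+\mathcal R_v ,
$$
*with the child terms omitted at leaves. Both $\sum_v|\mathcal R_v|$ and $|\mathbb E\,e_T^2-\Psi|$ are at most the right side of (4).*

The recurrence follows from (4) by grouping pairs of nodes by their lowest common ancestor. The estimate also covers pure summation, in which the rounded inputs are regarded as the data: one simply omits the leaves from the sums.

### 2.2 Reduction to Bounded Grids

Floating-point arithmetic has infinitely many spacings. We first clip them to a finite range.

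**Definition 2.3 (Graded arithmetic).** Each node has a dyadic-valued step function $h_v$ on $\mathbb R$ and rounds $x_v$ with spacing $h_v(x_v)$. There are positive numbers $H_v$ and an integer $L$ such that

- $h_v\le H_v$, and $h_v$ has at most $L$ discontinuities;
- $H_{v_1}^2+H_{v_2}^2\le H_v^2$ at every internal node;
- $L\ge1+\log_2(H_{\rm root}^2/\min_vH_v^2)$.

The costs $\psi_v$ use $h_v^*=h_v(q_v)$. We put $\sigma_v^2=\sum_{z\preceq v}H_z^2$ and $\sigma=\sigma_{\rm root}$.

**Theorem 2.4 (Graded second moments).** *In a graded arithmetic with either rounding mode, Assumption 1(i) implies*
$$
\sum_{v,w}\bigl|\mathbb E\,\xi_v\xi_w-\mathbf 1_{v=w}\,\mathbb E\,\psi_v\bigr|\le CL^6(\gamma\sigma^3+\gamma^2\sigma^4),
$$
*where $C$ is an absolute constant.*

Section 3 proves this theorem. We now deduce Theorem 2.2 from it.

*Proof of Theorem 2.2.* Implied constants in this proof may depend on $\kappa$. Since $\theta^2\ge u^2k$, we have $u\le\theta$ and $k\le u^{-2}$. Set
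$$
t=20\kappa\lambda,\qquad H_v=4uts_v,\qquad h_0=\operatorname{ulp}(\tau u^{20}).
$$
Let $h_v(x)$ be $\operatorname{ulp}(x)$ clipped from below at $h_0$ and from above at the largest dyadic number not exceeding $H_v$. We have $H_{\rm root}\le t\tau$ and $H_{\rm root}/H_v\le k$. This is therefore a graded arithmetic with $L\lesssim\lambda$ and $\sigma=4utS$. The bound of Theorem 2.4 is $\lesssim\lambda^{10}\theta u^2S^2$.

Let $\mathcal E$ be the event that some node has $|q_v|>ts_v$ or $|q_v|<\tau u^{20}$. Assumption 1 gives $\mathbb P(\mathcal E)\lesssim ku^{20}\le u^{18}$. Outside $\mathcal E$, the two arithmetics have the same $h_v^*$, and hence the same costs.

They also compute the same values there, if stochastic rounding uses the same draws in both. In the clipped arithmetic, Cauchy–Schwarz gives
$$
|x_v-q_v|\le\sum_{z\prec v}H_z\le4ut\sqrt{2n_v}\,S=4\sqrt2\,\theta t\tau\sqrt{n_v}\le ts_v .
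$$
Thus $\operatorname{ulp}(x_v)\le H_v$, and the upper clip is inactive. The lower clip is inactive at the leaves. At an internal node, $x_v\in h_0\mathbb Z$, so both arithmetics leave $x_v$ unchanged whenever $\operatorname{ulp}(x_v)<h_0$.

It remains to bound the contribution of $\mathcal E$. Let $m$ be the largest number of nodes on a root-to-leaf path. In floating-point arithmetic, $|\xi_v|\le2u(|q_v|+\sum_{z\prec v}|\xi_z|)$. Induction gives
$$
\sum_v|\xi_v|\le2u(1+2u)^m\sum_v|q_v|. \tag{5}
$$
Since $\sum_vn_v\ge m^2/2$, we have $um\le\sqrt2\,\theta$. Also $\|q_v\|_4\lesssim s_v$ by Assumption 1(ii). In the clipped arithmetic, $|\xi_v|\le H_v$. In either arithmetic, therefore, $(\sum_v|\xi_v|)^2$ and $\sum_v\psi_v$ have $L^2$ norm $\lesssim\lambda^2ku^2S^2$. By Cauchy–Schwarz, $\mathcal E$ contributes $\lesssim\lambda^2u^7\cdot u^2S^2$, which is absorbed in (4). $\square$

## 3. Cross Terms and Local Terms

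This section works in a graded arithmetic under Assumption 1(i). Implied constants are absolute, and $\delta,\delta'$ are dyadic. We treat round-to-nearest first and stochastic rounding in Section 3.4.

### 3.1 Tree Sums and Boundary Events

Order the children of each node so that $H_{v_1}\le H_{v_2}$. Call $v_1$ *light* and $v_2$ *heavy*, and name the edges accordingly. Put $a_v=H_{v_1}$, with $a_v=0$ at a leaf.

Let $\pi(v)$ be the path from $v$ along light edges, and let $\ell(v)$ be its final leaf. A light edge at least halves $H^2$. Hence a downward path has at most $L-1$ light edges, and each $\pi(v)$ has at most $L$ nodes. Superadditivity of $H^2$ also gives $k\le2^{L-1}$.

**Lemma 3.1 (Tree sums).** *For every node $v$ and every downward path $P$ starting at $v$,*
$$
\text{(a)}\ \sum_{z\preceq v}a_z^2\le LH_v^2,\qquad
\text{(b)}\ \sum_{z\in P}a_z\le\sqrt L\,\sigma_v,\qquad
\text{(c)}\ \sum_{z\preceq v}a_z\sigma_z\le L^{3/2}\sigma_v^2 .
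$$

*Proof.* Group $v$ and the light children below it by the number of light edges that separate them from $v$. There are at most $L$ groups, and the subtrees within each group are disjoint. Summing $H^2$ over each group gives (a).

For (b), list $P$ as $y_1,\ldots,y_m$ from the top. We have $H_{y_j}^2\ge a_{y_j}^2+H_{y_{j+1}}^2$, so $H_{y_j}^2\ge\sum_{l\ge j}a_{y_l}^2$. Hence $\sigma_v^2\ge\sum_jj\,a_{y_j}^2$. Now use Cauchy–Schwarz and $\sum_{j\le m}1/j\le1+\ln k\le L$.

For (c), partition the subtree into maximal paths of heavy edges. By (b), the path with top $y$ contributes at most $\sqrt L\,\sigma_y^2$. The tops form the groups used in (a), so their values $\sigma_y^2$ sum to at most $L\sigma_v^2$. $\square$

Let $N_{z,\delta}$ be the event that $x_z$ is within $\delta$ of a discontinuity of $h_z$. Define
$$
\rho_{z,\delta}=8\gamma L(\delta+a_z).
$$

**Lemma 3.2 (Boundary events).** *We have $\mathbb P(N_{z,\delta})\le\rho_{z,\delta}$. Moreover,*
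$$
\mathbb P(N_{z,\delta}\cap N_{z',\delta'})\le\rho_{z,\delta}\,\rho_{z',\delta'}\quad\text{if }\ell(z)\ne\ell(z'),
$$
$$
\int_{N_{z',\delta'}}|\Delta_i^\delta f|\le\gamma\delta\,\rho_{z',\delta'}\quad\text{if }i\ne\ell(z').
$$

*Proof.* The bounds $H_y$ decrease geometrically along $\pi(z)$, so
$$
\sum_{y\in\pi(z)\setminus\{z\}}|\xi_y|\le\frac{a_z}{1-2^{-1/2}}\le4a_z. \tag{6}
$$
The subtrees attached to $\pi(z)$ do not contain $\ell(z)$. With the other inputs fixed, $x_z$ is therefore within $4a_z$ of $p_{\ell(z)}$ plus a constant. Every section of $N_{z,\delta}$ in direction $\ell(z)$ has length at most $\rho_{z,\delta}/\gamma$. The conditional density bound gives the first claim, even conditionally on the other inputs.

Suppose $\ell(z)\ne\ell(z')$. We cannot have both $\ell(z')\in\mathcal L(z)$ and $\ell(z)\in\mathcal L(z')$, since one of $z,z'$ would then lie on the light path of the other. Say $\ell(z')\notin\mathcal L(z)$. Then $N_{z,\delta}$ does not involve $p_{\ell(z')}$, and conditioning on the remaining inputs gives the product bound.

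For the last claim, put $j=\ell(z')$ and let $\phi$ be a mollification of $\Delta_i^\delta f$. Assumption 1(i) gives $\|\partial_j\phi\|_1\le\gamma^2\delta$. On almost every line in direction $j$, we have $\sup|\phi|\le\int|\partial_j\phi|$. Multiply by the section length, integrate over the other coordinates, and remove the mollification. $\square$

### 3.2 Cross Terms

We expand the error $\xi=R_h(x)-x$ in digits $\varepsilon_\delta\in\{0,\pm1\}$.

For $\delta\le h/2$, cut $[-h/2,h/2]$ into consecutive intervals of length $2\delta$. Let $\varepsilon_\delta$ be $-1$ if $\xi$ lies in the open left half of one of them, $+1$ if it lies in an open right half, and $0$ if $\xi\in\delta\mathbb Z$. Let $\varepsilon_h=\operatorname{sgn}\xi$ if $|\xi|=h/2$, and $\varepsilon_h=0$ otherwise. Digits with $\delta>h$ are zero. Bisection gives
$$
\xi=\tfrac12\sum_\delta\delta\,\varepsilon_\delta .
$$
A nonzero digit has two properties:

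- **(D1)** $x\notin\delta\mathbb Z$.
- **(D2)** Replacing $x$ by $x+\delta\varepsilon_\delta$ preserves $R_h(x)$ and negates $\varepsilon_\delta$.

For $\delta\le h/2$, the replacement exchanges the two halves of an interval. For $\delta=h$, it exchanges the two ties that round to the same even multiple. This is where the tie rule matters.

For an index $\alpha=(v,\delta)$ with $\delta\le H_v$, let $\varepsilon_\alpha$ be the digit of $\xi_v$ at scale $\delta$. Define a path $P_\alpha$ from $v$ to a leaf $i_\alpha$ as follows. At an internal node $z$, take the heavy edge if $a_z\ge\delta$ and $\widehat q_{z_1}\in\delta\mathbb Z$. Otherwise take the light edge.

Suppose $\varepsilon_\alpha\ne0$. Call $\alpha$ *regular* if $h_z(x_z+\delta\varepsilon_\alpha)=h_z(x_z)$ for all $z\in P_\alpha$, and *irregular* otherwise. An irregular index forces $N_{z,\delta}$ for some $z\in P_\alpha$.

**Lemma 3.3 (Digit reversal).** *On the set where $\alpha=(v,\delta)$ is regular, the map*
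$$
\Phi_\alpha(p)=p+\delta\varepsilon_\alpha\mathbf e_{i_\alpha}
$$
*is an involution that negates $\varepsilon_\alpha$ and preserves $P_\alpha$. It changes $x_z$ only for $z\in P_\alpha$, and it changes $\widehat q_z$ only for $z\in P_\alpha\setminus\{v\}$.*

*Proof.* We first show that $h_y(x_y)<\delta$ for all $y\in P_\alpha\setminus\{v\}$. We maintain the invariant that each node $z$ of the path has $H_z<\delta$ or $x_z\notin\delta\mathbb Z$. It holds at $v$ by (D1). Let $y$ follow $z$ on the path.

If $a_z<\delta$, then $y$ is light and $H_y<\delta$. If $a_z\ge\delta$, then $x_z\notin\delta\mathbb Z$, and the rule selects a child with $\widehat q_y\notin\delta\mathbb Z$. This forces $h_y(x_y)<\delta$. It also forces $x_y\notin\delta\mathbb Z$, since otherwise the rounding at $y$ would be exact.

Now shift the input. Below $v$, the shift is a multiple of twice every spacing on the path. By regularity and (2), both $x_y$ and $\widehat q_y$ move by $\delta\varepsilon_\alpha$ at each such node. At $v$, property (D2) preserves $\widehat q_v$ and negates the digit. Nothing else changes. All residues modulo $\delta$ are preserved, so $P_\alpha$ is preserved. The reverse shift restores the same spacings, so the image point is regular and maps back to $p$. $\square$

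**Proposition 3.4 (Cross terms).**
$$
\sum_{v\ne w}|\mathbb E\,\xi_v\xi_w|\lesssim L^6(\gamma\sigma^3+\gamma^2\sigma^4).
$$

*Proof.* For $\alpha=(v,\delta)$, let $\mathcal C_\alpha$ be the set of nodes $z\preceq v$ such that every heavy edge between $v$ and $z$ starts at a node $y$ with $a_y\ge\delta$. This set is deterministic and contains $P_\alpha$. For a second index $\beta=(w,\delta')$, put
$$
r_\alpha=\sum_{z\in\mathcal C_\alpha}\rho_{z,\delta},\qquad
t_{\alpha\beta}=\sum_{\substack{z\in\mathcal C_\alpha,\ z'\in\mathcal C_\beta\\ \ell(z)=\ell(z')}}\rho_{z,\delta}.
$$

The regular set of $\alpha$ is a disjoint union of pairs of sets $E_i$ and $E_i+\delta\mathbf e_i$, where $E_i$ is the part with $i_\alpha=i$ and $\varepsilon_\alpha=1$. If $|Z|\le1$ and $Z$ is invariant under $\Phi_\alpha$, it follows that
$$
\bigl|\mathbb E[\varepsilon_\alpha Z\,\mathbf 1_{\alpha\text{ regular}}]\bigr|\le\sum_{\text{leaves }i\in\mathcal C_\alpha}\int_{\{Z\ne0\}}|\Delta_i^\delta f|. \tag{7}
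$$
Note that $\gamma\delta\le\rho_{i,\delta}$.

Take $v\ne w$, labeled so that $v$ is not an ancestor of $w$. The paths $P_\alpha$ and $P_\beta$ meet exactly when $v\in P_\beta$. We split $\mathbb E\,\varepsilon_\alpha\varepsilon_\beta$ according to this event.

*Paths that meet.* This case requires $v\in\mathcal C_\beta$. The variable $Z=\varepsilon_\beta\mathbf 1_{v\in P_\beta}$ uses no computed value strictly below $v$, so it is invariant under $\Phi_\alpha$. By (7), the part where $\alpha$ is regular contributes at most $r_\alpha$. By Lemma 3.2, so does the part where $\alpha$ is irregular.

*Disjoint paths.* Here $\Phi_\alpha$ changes neither the operands on $P_\beta$ nor the computed values of the children of nodes on $P_\beta$. It therefore preserves $P_\beta$, $\varepsilon_\beta$, and the regularity or irregularity of $\beta$. The same holds with the indices exchanged. There are three subcases.

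1. *Both indices are regular.* The two involutions commute and move different coordinates $i,j$. For each pair $(i,j)$, the four sign combinations produce an integral of $\Delta_i^\delta\Delta_j^{\delta'}f$. The total is at most $r_\alpha r_\beta$.
2. *Exactly one is regular,* say $\alpha$. Apply (7) with $Z$ equal to $\varepsilon_\beta$ times the indicator that the paths are disjoint and $\beta$ is irregular. Then $\{Z\ne0\}\subseteq\bigcup_{z'\in\mathcal C_\beta}N_{z',\delta'}$. Use Lemma 3.2 when $i\ne\ell(z')$, and $\|\Delta_i^\delta f\|_1\le\rho_{i,\delta}$ otherwise. The total is at most $r_\alpha r_\beta+t_{\alpha\beta}$.
3. *Both are irregular.* A union bound and Lemma 3.2 give $r_\alpha r_\beta+t_{\alpha\beta}$.

Altogether,
$$
|\mathbb E\,\varepsilon_\alpha\varepsilon_\beta|\le4r_\alpha r_\beta+2t_{\alpha\beta}+t_{\beta\alpha}+2r_\alpha\mathbf 1_{v\in\mathcal C_\beta}.
$$
Multiply by $\delta\delta'$ and sum. At most $L$ nodes share a given value of $\ell$, so
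$$
\sum_{v\ne w}|\mathbb E\,\xi_v\xi_w|\lesssim J^2+LJW,\qquad
J=\sum_\alpha\delta\,r_\alpha,\qquad W=\max_z\sum_{\beta:\,z\in\mathcal C_\beta}\delta'. \tag{8}
$$

To bound $J$, observe that $\mathcal C_\alpha$ is covered by $\pi(v)$ and the paths $\pi(y_2)$ with $y\preceq v$ and $a_y\ge\delta$. Each path has at most $L$ nodes. Hence
$$
r_\alpha\lesssim\gamma L^2\Bigl(\delta+\sum_{y\preceq v,\ a_y\ge\delta}a_y\Bigr).
$$
Summing geometric series and using Lemma 3.1(a),
$$
\sum_{\delta\le H_v}\delta\,r_{(v,\delta)}\lesssim\gamma L^2\Bigl(H_v^2+\sum_{y\preceq v}a_y^2\Bigr)\lesssim\gamma L^3H_v^2 .
$$
Thus $J\lesssim\gamma L^3\sigma^2$.

To bound $W$, fix $z$. At most $L$ nodes $w$ reach $z$ by light edges alone, and each contributes at most $2H_w\le2\sigma$. For any other ancestor $w$, let the first heavy edge toward $z$ start at $y$. Then $\delta'\le a_y$, and each ancestor $y$ of $z$ arises from at most $L$ nodes $w$. Lemma 3.1(b) gives $W\lesssim L^{3/2}\sigma$. Substituting in (8) completes the proof. $\square$

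### 3.3 Local Terms

We compare the computation with an auxiliary reduction in which Definition 2.1 is exact. Fix a dyadic $B\ge H_{\rm root}$ and work modulo $2B$. At the leaves, let $X_i$ be uniform on $[0,2B)$, independent of each other and of $p$. Define
$$
Y_z=R_{h_z^*}(X_z),\qquad X_z=Y_{z_1}+Y_{z_2}.
$$
Let $\mathsf U_g$ be the uniform law on $g\mathbb Z$ modulo $2B$, and let $\mathsf U_0$ be the continuous uniform law. Identify a state $(g,b)$ with the mixture $(1-b)\mathsf U_g+b\,\mathsf U_{2g}$.

**Lemma 3.5 (Meaning of the states).** *Given $p$, the laws of $X_z$ and $Y_z$ are the incoming and outgoing states at $z$, and the mean square of $Y_z-X_z$ is $\psi_z$. The law of $X_z$ is invariant under translation by every dyadic $\delta>a_z$.*

*Proof.* The addition rule follows from $\mathsf U_g*\mathsf U_{g'}=\mathsf U_{\min(g,g')}$. Rounding with spacing $h\le g$ leaves $\mathsf U_g$ unchanged.

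For $0<g<h$, put $N=h/g$. Among the $2N$ residues modulo $2h$, exactly $N+1$ round to an even multiple of $h$. Thus $\mathsf U_g$ becomes the state $(h,g/h)$. Its mean-square error is
$$
\frac1N\sum_{j=-N/2+1}^{N/2}(jg)^2=\frac{h^2+2g^2}{12}.
$$
Both formulas also hold for $g=0$. Mixing the grids $g$ and $2g$ gives the table in Definition 2.1.

Finally, induction shows that the outgoing grid at $y$ is at most $H_y$. The incoming grid at $z$ is therefore at most $a_z$, which gives the invariance. $\square$

For the rest of this subsection, assume
$$
\gamma L^6\sigma\le1. \tag{9}
$$

**Lemma 3.6 (Exact and computed spacings).** $\mathbb P\bigl(h_z(x_z)\ne h_z^*\bigr)\lesssim\gamma L\sigma_z$.

*Proof.* Assumption 1(i) passes to marginal densities. Proposition 3.4, applied to the subtree at $z$, and (9) give $\mathbb E\,e_z^2\lesssim\sigma_z^2$.

Let $\eta$ be the sum of the local errors in this subtree at nodes off $\pi(z)$. It does not involve $p_{\ell(z)}$. By (6), $\mathbb E|\eta|\lesssim\sigma_z$ and $|x_z-q_z|\le|\eta|+4a_z$. If the spacings differ, then $q_z$ is within $|\eta|+4a_z$ of a discontinuity of $h_z$. Given the inputs other than $p_{\ell(z)}$, this has probability at most $2\gamma L(|\eta|+4a_z)$. $\square$

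We compare the two reductions through test functions. These are bounded, $2B$-periodic, Borel, and Riemann integrable. Let $A_\delta F(x)$ be the average of $F(x+t)$ over $t\in\delta\mathbb Z$ modulo $2B$. For $\delta\le B$, put $D_\delta=A_{2\delta}-A_\delta$.

The identity $A_\delta A_{\delta'}=A_{\min(\delta,\delta')}$ shows that the $D_\delta$ are mutually annihilating projections. If $\bar F$ is the mean of $F$, convergence of Riemann sums gives, pointwise,
$$
F=\bar F+\sum_{\delta\le B}D_\delta F,\qquad D_\delta F(x+\delta)=-D_\delta F(x).
$$
Let $\mathcal F(a)$ consist of the test functions with
$$
\|D_\delta F\|_\infty\le\delta\quad(\delta\le a),\qquad D_\delta F=0\quad(\delta>a).
$$
This class is convex and translation invariant. Each member oscillates by at most $4a$. The next lemma shows that rounding loses no constant factor, which allows trees of any height.

**Lemma 3.7 (Rounding preserves the test class).** *If $F\in\mathcal F(a)$ and $h\le B$ is dyadic, then $F\circ R_h\in\mathcal F(a)$.*

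*Proof.* For $\delta\ge2h$, equation (2) gives $D_\delta(F\circ R_h)=(D_\delta F)\circ R_h$.

Let $\delta\le h$. Then $D_\delta=D_\delta A_{2h}$ and
$$
A_{2h}(F\circ R_h)=(A_{2h}F)\circ R_h=A_hF(0)+D_hF(0)\,\chi,\qquad \chi(x)=(-1)^{R_h(x)/h}.
$$
Direct evaluation gives $A_{2h}\chi=\chi$ and $A_h\chi=\mathbf 1_{h/2+h\mathbb Z}$. It also gives $A_\delta\chi=(\delta/h)\mathbf 1_{\delta\mathbb Z}$ for $\delta\le h/2$. Hence $\|D_\delta\chi\|_\infty=\delta/h$ for every $\delta\le h$. Finally, $|D_hF(0)|\le h$, and this coefficient vanishes if $h>a$. $\square$

Fix a node $v$. For $z\preceq v$, let $d(z)$ count the nodes on the path from $v$ to $z$, including both ends. A random test function is *$z$-admissible* if it is determined measurably by the inputs outside $\mathcal L(z)$ and the spacings $h_y^*$ with $z\preceq y\preceq v$.

**Lemma 3.8 (One-input shift).** *Let $G$ be $z$-admissible, with $|G|\le1$ and $G(x+\delta)=-G(x)$ for some $\delta>a_z$. Then*
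$$
\mathbb E\,G(X_z)=0,\qquad|\mathbb E\,G(x_z)|\lesssim\gamma L^2d(z)\,\delta .
$$

*Proof.* The first claim follows from Lemma 3.5.

For the second, let $E$ be the union of two kinds of events. The first are $N_{y,\delta}$ for $y\in\pi(z)\setminus\{z\}$. The second are the events that $q_y$ is within $\delta$ of a discontinuity of $h_y$, for $z\preceq y\preceq v$. Lemma 3.2 and the conditional density bound give $\mathbb P(E)\lesssim\gamma L^2d(z)\delta$.

Put $p'=p+\delta\mathbf e_{\ell(z)}$. All spacings on $\pi(z)\setminus\{z\}$ are less than $\delta$. Outside $E$, the shift therefore increases $x_z$ by exactly $\delta$, and it leaves the function $G$ unchanged. Thus $\phi(p)=G(x_z)$ satisfies $\phi(p')=-\phi(p)$ outside $E$. It follows that
$$
2|\mathbb E\,\phi(p)|\le|\mathbb E[\phi(p)+\phi(p')]|+|\mathbb E[\phi(p)-\phi(p')]|\le2\,\mathbb P(E)+\gamma\delta.\qquad\square
$$

**Proposition 3.9 (Local terms).** *Under (9),*
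$$
\sum_v|\mathbb E\,\xi_v^2-\mathbb E\,\psi_v|\lesssim\gamma L^{9/2}\sigma^3 .
$$

*Proof.* Keep $v$ fixed. Let $\Gamma_z(a)$ be the supremum of $|\mathbb E\,F(x_z)-\mathbb E\,F(X_z)|$ over $z$-admissible $F$ with values in $\mathcal F(a)$. Removing the components with $a_z<\delta\le a$ and applying Lemma 3.8 to each gives
$$
\Gamma_z(a)\le\Gamma_z(a_z)+C\gamma L^2d(z)a^2. \tag{10}
$$
At a leaf, $\Gamma_z(a_z)=0$ because $\mathcal F(0)$ contains only constants.

Let $z$ be internal, and let $F\in\mathcal F(a_z)$ be $z$-admissible. We replace its two children one at a time. Define
$$
F_{z_1}(x)=F(x+\widehat q_{z_2}),\qquad F_{z_2}(x)=\mathbb E[F(Y_{z_1}+x)\mid p].
$$
Given $p$, the variables $Y_{z_1}$ and $Y_{z_2}$ are independent, and the law of $Y_{z_1}$ involves only inputs in $\mathcal L(z_1)$. For each child $y$, the function $F_y$ is therefore $y$-admissible and belongs to $\mathcal F(a_z)$. Moreover,
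$$
\mathbb E\,F(x_z)-\mathbb E\,F(X_z)=\sum_{y\in\{z_1,z_2\}}\bigl\{\mathbb E\,F_y(\widehat q_y)-\mathbb E\,F_y(Y_y)\bigr\}.
$$

By Lemma 3.7, $F_y\circ R_{h_y^*}$ is also $y$-admissible and belongs to $\mathcal F(a_z)$. Its value at $X_y$ is $F_y(Y_y)$. Its value at $x_y$ is $F_y(\widehat q_y)$ unless $h_y(x_y)\ne h_y^*$, in which case the two differ by at most $4a_z$. Lemma 3.6 and (10) now give
$$
\Gamma_z(a_z)\le\Gamma_{z_1}(a_{z_1})+\Gamma_{z_2}(a_{z_2})+C\gamma L^2d(z)a_z^2+C\gamma La_z\sigma_z .
$$
By Lemma 3.1(a),
$$
\sum_{z\preceq v}d(z)a_z^2=\sum_{y\preceq v}\sum_{z\preceq y}a_z^2\le L\sigma_v^2.
$$
Unrolling the recurrence and using Lemma 3.1(c), we obtain
$$
\Gamma_v(a_v)\lesssim\gamma L^3\sigma_v^2. \tag{11}
$$

We apply this to $Q(x)=(R_h(x)-x)^2$ with $h=h_v^*$. Let $B_2(x)=\{x\}^2-\{x\}+1/6$, where $\{x\}$ is the fractional part. Then
$$
Q(x)=h^2/12+h^2B_2(x/h+1/2).
$$
The Bernoulli multiplication formula states that $N^{-1}\sum_{j=0}^{N-1}B_2(x+j/N)=N^{-2}B_2(Nx)$. Since $|B_2|\le1/6$, it gives $\|D_\delta Q\|_\infty\le\delta^2$ for $\delta<h$. Also $D_\delta Q=0$ for $\delta\ge h$.

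By Lemma 3.8, the components with $\delta>a_v$ contribute $\lesssim\gamma L^2H_v^3$ to $|\mathbb E\,Q(x_v)-\mathbb E\,Q(X_v)|$. Up to its mean, the remaining part of $Q$ is $a_v$ times a member of $\mathcal F(a_v)$, so (11) applies to it.

Finally, $\mathbb E\,Q(X_v)=\mathbb E\,\psi_v$, and $Q(x_v)=\xi_v^2$ outside the event of Lemma 3.6. Therefore
$$
|\mathbb E\,\xi_v^2-\mathbb E\,\psi_v|\lesssim\gamma L^2H_v^2\sigma_v+\gamma L^3a_v\sigma_v^2 .
$$
Sum over $v$, using $\sigma_v\le\sigma$ and Lemma 3.1(c). $\square$

### 3.4 Stochastic Rounding and Completion of the Proof

*Proof of Theorem 2.4.* For round-to-nearest, Proposition 3.4 bounds the off-diagonal entries. If (9) holds, Proposition 3.9 bounds the diagonal. If (9) fails, the diagonal contributes at most $\sigma^2\le\gamma L^6\sigma^3$.

For stochastic rounding, the off-diagonal entries vanish by conditional unbiasedness, as in [1]. In particular, $\mathbb E\,e_z^2\le\sigma_z^2$. The diagonal argument needs four changes.

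1. The auxiliary reduction uses stochastic rounding with fresh draws. For $g<h$, it maps $\mathsf U_g$ to $\mathsf U_h$ with mean-square error $(h^2-g^2)/6$. This proves Lemma 3.5.
2. Admissible functions may depend on the draws outside the subtree at $z$. With all draws fixed, rounding still satisfies (2) and $|\xi_y|\le H_y$. The arguments of Lemmas 3.2, 3.6, and 3.8 therefore apply after conditioning on the draws.
3. Averaging over the draw at $y$ replaces $F\circ R_h$ by the piecewise linear interpolant $I_hF$ on $h\mathbb Z$. For $\delta\ge h$, we have $D_\delta I_hF=I_hD_\delta F$. For $\delta<h$, we have $D_\delta I_hF=0$, because $A_hI_hF$ is constant. This proves Lemma 3.7.
4. The conditional squared error is $Q(x)=h^2(1/6-B_2(x/h))$, which satisfies the same bounds on $D_\delta Q$.

With these changes, the proof of Proposition 3.9 applies. $\square$

## 4. Tree Statistics and Optimization

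We first show that the kernel of [1] gives the right order of magnitude. We then compute two leading constants and examine the limit of the range.

### 4.1 The Kernel Scale

Recall from [1] that $\sum_v\mathbb E\,q_v^2=\operatorname{tr}M+\langle K_T,M\rangle$, where the first term comes from the leaves.

**Corollary 4.1 (Two-sided kernel bound).** *Suppose that Assumption 1 holds and that $s_v^2/c\le\mathbb E\,q_v^2\le cs_v^2$ at every node. In either rounding mode,*
$$
\frac{u^2S^2}{32c}\le\Psi\le c\,u^2S^2 .
$$
*Consequently, along any sequence of trees and precisions with $\kappa,c$ fixed and $\lambda^{10}\theta\to0$,*
$$
\mathbb E\,e_T^2\sim\Psi\asymp u^2\bigl(\operatorname{tr}M+\langle K_T,M\rangle\bigr).
$$

*Proof.* The upper bound follows from (3).

For the lower bound, call a child with fewer leaves light, breaking ties arbitrarily. Partition $T$ into maximal light paths. On the path with top $y$, let $z$ be the lowest node at which $h^*$ attains its maximum. The incoming grid at $z$ is zero, or at most the largest spacing further down the path. It is therefore smaller than $h_z^*$, and (3) gives $\psi_z\ge u^2q_y^2/16$.

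The values $s_v^2$ on this path sum to at most $2s_y^2$. Taking expectations and summing over the paths proves the lower bound. Theorem 2.2 gives the last statement. $\square$

Since $\Lambda_2\ge\Lambda_1\ge k\log_2k$, the leaf costs are negligible as $k\to\infty$. The same asymptotics then hold for pure summation. Within the stated range, the error exponents in [1, Section 3] thus hold for round-to-nearest. For example, two-stage blocking with $\sqrt k$ blocks of centered i.i.d. inputs has root-mean-square error of order $u\tau k^{3/4}$, provided $\lambda^{10}uk^{3/4}\to0$.

For a fixed i.i.d. law, the following table gives the largest $k$ covered, up to powers of $\lambda$.

| Tree | $\mu=0$ | $\mu\ne0$ |
|---|---|---|
| Sequential | $u^{-1}$ | $u^{-2/3}$ |
| Two-stage, $\sqrt k$ blocks | $u^{-4/3}$ | $u^{-4/5}$ |
| Pairwise | $u^{-2}$ | $u^{-1}$ |

### 4.2 Pairwise and Unbalanced Trees

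The pairwise tree splits each set of leaves as evenly as possible. The significand of $x\ne0$ is $|x|/2^{\lfloor\log_2|x|\rfloor}$.

**Corollary 4.2 (Leading constants).** *Fix an i.i.d. law from Section 2.1 with $\mu\ne0$, and use round-to-nearest. Let $k\to\infty$ and $\lambda^{10}uk\to0$. Suppose that the significand of $k\mu$ tends to $\zeta\in(1,2)$, and put $h=\operatorname{ulp}(k\mu)$.*

*(a) The pairwise tree satisfies*
$$
\mathbb E\,e_T^2\sim\frac{\sqrt2-1}{2}\,h^2,\qquad\frac{\mathbb E\,e_T^2}{u^2S^2}\to\frac{\sqrt2-1}{\zeta^2}.
$$

*(b) Let $\zeta=11/10$. Split the inputs at the root in the limiting ratio $7:4$, and sum each part pairwise. Relative to the pairwise tree, this multiplies $S^2$ by $251/242+o(1)$ and the MSE by*
$$
\frac{9+3\sqrt2}{16}+o(1)\approx0.83 .
$$

*Proof.* For both trees, $S$ has order $k$. By Corollary 4.1, it suffices to evaluate $\Psi$.

(a) Fix a depth $r$. By the law of large numbers, with probability tending to one, every node of depth $j\le r$ has spacing $2^{-j}h$.

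Consider a node $y$ of depth $r$. The sums below $y$ on its light path are nested sums of at most $n_y/2$ inputs. By the strong law, their largest absolute value is at most $(1+o(1))n_y|\mu|/2$ with probability tending to one. Their spacings are then smaller than $h_y^*$. So the outgoing state of $y$ is $(h_y^*,b_y)$ for some $b_y\in[0,1/2]$.

Above depth $r$, the second row of Definition 2.1 applies. The outgoing biases and the costs satisfy
$$
b_v=\frac{1-b_{v_1}b_{v_2}}2,\qquad\psi_v=\frac{b_v(h_v^*)^2}{4}.
$$
On $[0,1/2]^2$, this map contracts the maximum norm by a factor $1/2$. Its fixed point is $b_*=\sqrt2-1$. Since $r$ is arbitrary, $b_v\to b_*$ in probability at every fixed depth.

The bound $\psi_v\le u^2q_v^2$ gives uniform integrability of $\psi_v/h^2$. It also bounds the expected cost below depth $j$ by $O(u^2(2^{-j}k^2+k\log k))$. Hence
$$
\frac{\Psi}{h^2}\to\frac{b_*}4\sum_{j\ge0}2^j4^{-j}=\frac{b_*}2 .
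$$
The second limit follows from $S^2\sim2\mu^2k^2$ and $h\sim2uk|\mu|/\zeta$.

(b) The two parts have limiting significands $1.4$ and $1.6$, with spacings $h/2$ and $h/4$. By (a), their total cost is asymptotic to $5b_*h^2/32$. The incoming state at the root has grid $h/4$ and bias tending to $b_*$, in probability. The third row of Definition 2.1 gives the root cost $(3+b_*)h^2/32$. The ratio of the MSEs therefore tends to
$$
\frac{3+6b_*}{16b_*}=\frac{9+3\sqrt2}{16}.
$$
Finally, $S^2\sim\mu^2k^2\{1+2(49+16)/121\}$. $\square$

Part (a) shows that the effective coefficient $\nu$ varies by a factor approaching four within one tree family. Part (b) shows that the constant-$\nu$ model can rank two trees incorrectly even in the limit.

### 4.3 Onset of Bias

The condition on $\theta$ cannot be weakened to boundedness under Assumption 1. The obstruction appears while the spacing at a typical partial sum is still negligible compared with one input.

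**Proposition 4.3 (Sharpness of the range).** *Let $X$ have density $\frac29(2-x)$ on $[-1,2]$. Let the inputs be independent copies of $\mu+X$, where $\mu\in\{0,1\}$, and sum them sequentially with round-to-nearest. There are absolute constants $c,C>0$ such that, if $u\to0$ and $\theta\to\theta_0\in[C,\infty)$, then*
$$
\liminf\frac{\mathbb E\,e_T^2}{\Psi}\ge c\,\theta_0^2 .
$$

*Proof.* The variable $X$ has mean zero and variance $\tau^2=1/2$. Put $s=s_{\rm root}$. Then $S^2\asymp ks^2$, so $k\to\infty$, $us\to0$, and $uk\lesssim\theta$. Write $\operatorname{fl}$ for round-to-nearest, and let $y_j$ be the computed sum of the first $j$ inputs, with $y_0=0$. Define
$$
\varphi(y)=\mathbb E[\operatorname{fl}(y+p_1)-y-p_1],\qquad m(y)=\mathbb E[\operatorname{fl}(y+\operatorname{fl}(p_1))-y-p_1].
$$
Then $\mathbb E\,e_T=\sum_{j<k}\mathbb E\,m(y_j)$.

The function $\operatorname{fl}(x)-x$ has a primitive that vanishes at every floating-point number and is bounded by $\operatorname{ulp}(x)^2/8$. Integration by parts against the density gives $|\varphi(y)|\lesssim u^2(1+y^2)$.

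Since $|\operatorname{fl}(p_1)-p_1|\le3u$ and $\operatorname{fl}$ is monotone, $m(y)$ lies between $\varphi(y-3u)-3u$ and $\varphi(y+3u)+3u$. The density has bounded variation, so $|\varphi(y\pm3u)-\varphi(y)|\lesssim u^2(1+|y|)$. Thus
$$
m(y)=\varphi(y)+O(u+u^2|y|).
$$

Call a floating-point number $y$ *typical* if the spacing has a constant value $h\le1$ on $[y-3,y+3]$. For such $y$, both $y$ and $\mu$ lie in $h\mathbb Z$. The midpoint rule, applied to the quadratic $\mathbb P(X>x)=(2-x)^2/9$, gives
$$
\varphi(y)=h\sum_{n=1}^{3/h}\mathbb P\bigl(X>-1+(n-\tfrac12)h\bigr)-1=-\frac{h^2}{36}\le-\frac{u^2y^2}{36}.
$$

We next show that atypical values are negligible. In this paragraph, constants may depend on $\theta_0$. Equation (5) gives $\|y_j\|_4=O(s)$. The error in $y_j$ is a martingale plus $\sum_{i<j}m(y_i)$, so its $L^2$ norm is
$$
O\bigl(u\sqrt k\,s+uk+u^2ks^2\bigr)=O(1).
$$
Choose $j$ uniformly from $\{0,\ldots,k-1\}$. Then $y_j/s$ has bounded fourth moments. It converges in distribution to $Y=\sqrt U Z$ when $\mu=0$, and to $Y=U$ when $\mu=1$. Here $U$ is uniform on $[0,1]$ and $Z$ is an independent standard normal variable. In both cases $Y$ has a density and $\mathbb E\,Y^2\ge1/3$.

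On a compact set away from zero, the rescaled atypical values eventually lie in a bounded number of intervals of length $6/s$. They therefore have vanishing probability and contribute $o(s^2)$ to $\mathbb E\,y_j^2$. Combining these estimates, with absolute constants,
$$
\mathbb E\,e_T\le-\frac{u^2ks^2}{108}+O(uk)+o(1)\le-c_1\theta_0^2+C_1\theta_0+o(1).
$$
For large $\theta_0$, it follows that $\liminf\mathbb E\,e_T^2\ge c_1^2\theta_0^4/4$. Corollary 4.1 gives $\Psi\le\tau^2\theta^2$, which completes the proof. $\square$

## 5. Related Work

### 5.1 Probabilistic Roundoff

The closest work is that of Sao et al. [1]. The recurrence, the kernel $K_T$, and the statistics $\Lambda_1,\Lambda_2$ are theirs. They also observe that the local coefficient depends on the significand. Their recurrence is exact for fixed inputs under conditionally unbiased rounding. Theorem 2.2 averages over the inputs and has a remainder, but it covers deterministic rounding and evaluates the local term.

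Higham and Mary [2, 3] and Hallman and Ipsen [4] prove probabilistic bounds under independence or mean-independence hypotheses on the rounding errors. The last of these papers treats general trees through their partial sums. Stochastic rounding satisfies mean independence [5] and admits variance bounds [6]. These results do not establish such hypotheses for round-to-nearest.

### 5.2 Deterministic Rounding of Random Data

Deriving the statistics of roundoff from random data is a classical idea in quantization theory [7]. Vladimirov [8], extending work of Voevodin, proves independence and uniformity of the errors in nonresonant fixed-point linear systems. Addition on nested dyadic grids is resonant, and its errors are not uniform.

Constantinides et al. [9] compute the error distribution for one floating-point rounding of a variable with a density, where ties have probability zero. Jeendgar, Flint, and Anzt [10] compute the sign-averaged MSE of a half-precision running sum, including its cross terms, by dynamic programming over the accumulator values. To our knowledge, no earlier published result gives the round-to-nearest MSE uniformly over growing trees.

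### 5.3 Discrete Errors and Proof Techniques

The distribution of errors in individual floating-point operations, including the discrete errors of addition, was studied by Linnainmaa [11] and by Barlow and Bareiss [12]. The one-step moments in Lemma 3.5 are elementary calculations of that kind. Reiser and Knuth [13] showed that ties-to-even prevents drift in repeated addition and subtraction.

Our decomposition into light and heavy edges follows Sleator and Tarjan [14]. The replacement of one child at a time is an instance of Lindeberg's method, and the bias in Proposition 4.3 is a Sheppard-type correction.

## 6. Summary and Limitations

For regular random inputs and $\lambda^{10}\theta\to0$, round-to-nearest-even obeys the second-moment recurrence on every reduction tree, with a negligible remainder. The local term is determined by the exponents of the exact partial sums through a grid and a parity bias. The common-ancestor kernel gives the order of the MSE, while the states determine its leading constant and can change the ranking of trees.

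### 6.1 Limitations

- We have not optimized $\lambda^{10}$ or $C_\kappa$. The theorem is informative at high precision, but its remainder is too large to certify an error estimate in binary64 or shorter formats. We report no numerical experiments.
- The inputs need a regular density before they are rounded. Fixed data and exact products of floating-point numbers are not covered, so we make no claim about matrix multiplication.
- The floating-point results assume radix two and an unbounded exponent range. The round-to-nearest results also assume ties-to-even.
- Proposition 4.3 establishes sharpness for the class in Assumption 1, using sequential trees. A particular tree or a smoother density may allow a larger range.
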